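# THE VALUE OF RANDOMIZATION IN HIDE-AND-SEEK WITH DIRECTIONAL SENSING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the hide-and-seek game of Borri, Bopardikar, Hespanha and Di Benedetto. A searcher must reach a treasure hidden at one of $m$ candidate points of a square, and may visit $s$ sensors, each of which reports on which side of a known line the treasure lies. We ask how much she gains by randomizing. For sensors on a square grid, the ratio of the best deterministic guarantee to the value of the game has three regimes. It is bounded in probability, uniformly in $m$ and $s$, when the lines have uniformly random orientations independent of the candidates. Its worst case over candidates chosen after the random orientations is $\Theta(\log\log s)$ with high probability. Its worst case over both candidates and orientations is $\Theta(\log s)$. In the last two regimes we also determine, up to constant factors, the worst-case loss from mixing only $k$ policies, for $k\le(\ln s)^{1/30}$ and $k\le s^{1/500}$ respectively. For arbitrary sensors and $0<\epsilon\le1$, a mixture of $O(\epsilon^{-2}\log((s+2)/\epsilon))$ policies comes within a factor $1+\epsilon$ of the value, however large $m$ is.

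## 1. INTRODUCTION

A searcher whose plan is known can be exploited. Borri, Bopardikar, Hespanha and Di Benedetto [BBHD11] observed this in a planar game with half-plane sensors. They compared a deterministic heuristic with mixtures of sampled feedback policies, using ten candidate points and two sensors, and the mixtures did better once enough policies were sampled. This paper asks how large such an advantage can be against the *best* deterministic policy, and how many policies must be mixed to obtain it.

**Related Work.** Without sensors, randomization is worth at most a constant factor; see [AG03] for the classical network version. In a matrix game with $m$ rows, $O(\epsilon^{-2}\log m)$ columns approximate the value to within $\epsilon$ times the range of the payoffs [Alt94], [LY94]. Random matrices give corresponding lower bounds [KY15]. In a search game, however, the range can be far larger than the value. Hellerstein, Lidbetter and Pirutinsky [HLP19] therefore study relative error, and show that general games then require a support of size linear in $m$. Krizanc [Kri26] recently found the exact trade-off between random bits and competitive ratio for search on a line.

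Identifying a scenario by traveling to tests is the isolation problem of [GNR17], which concerns approximation for a known prior. Dense sets that a random query hits quickly, but that a deterministic learner can miss, also appear in exact learning [AGM26]. Treasure hunt with half-plane hints available everywhere is treated in [BDPP20]. We know of no earlier analysis of the deterministic-to-randomized ratio, or of support size, for the game of [BBHD11].

**Contributions.** Let $V$ be the value of the game and $V_k$ the best guarantee of a mixture of at most $k$ policies. For $s$ sensors on a square grid we prove the following.

| Orientations | Candidates | $V_1/V$ | Policies needed for $(1+\epsilon)V$ |
|---|---|---|---|
| worst case | worst case | $\Theta(\log s)$ | $\Theta(\epsilon^{-2}\log s)$ |
| random | worst case, chosen afterwards | $\Theta(\log\log s)$ | $\Theta(\epsilon^{-2}\log\log s)$ |
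| random | independent of the orientations | bounded in probability | not determined |

The second row holds with high probability. In the last column $0<\epsilon\le1$, $s$ is large in terms of $\epsilon$, and the constants are absolute. The third row includes the uniformly distributed candidates of [BBHD11].

None of the upper bounds depends on $m$. The one in the first row holds for all sensor positions, and without sensors it shows that $O(\epsilon^{-2}\log(2/\epsilon))$ routes suffice. These are existence results, and we do not claim that the policies can be computed efficiently.

**Organization.** Section 2 defines the game and Section 3 collects preliminary estimates. Sections 4 and 5 give the upper and lower bounds for arbitrary orientations. Sections 6 and 7 treat the two random regimes.

## 2. PROBLEM FORMULATION

The searcher starts at the centre $0$ of $\mathcal E=[-\frac12,\frac12]^2$. The hider picks a point of a set $\mathcal P\subset\mathcal E$ of $m\ge2$ *candidates*. Each of $s$ sensors has a position $x\in\mathcal E$ and a line $\ell_x$ through $x$ that contains no candidate. Both players know these data. A visit to a sensor reveals the side of its line that contains the treasure. A visit to a candidate reveals whether the treasure is there.

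A *policy* $\pi$ chooses the next site deterministically from the observations so far, and must find the treasure wherever it is. Let $T(\pi,p)$ be the distance covered when the treasure is at $p$. We allow repeated visits and intermediate waypoints in our descriptions. Skipping them never increases the distance, so the game is finite. Its value is

$$V=\min_z\max_{p\in\mathcal P}\sum_\pi z_\pi T(\pi,p),$$

where $z$ ranges over probability vectors. Let $V_k$ be the same minimum over vectors with at most $k$ nonzero entries. Up to sign, $V_k$ is the value of the searcher's best $k$-column submatrix of the matrix in [BBHD11, Section 5]. Put

$$\Gamma_k=V_k/V-1,\qquad \phi(t)=\sqrt t+t.$$

Every candidate satisfies $\|p\|\le V$. Removing candidates cannot increase the value, and removing sensors cannot decrease it.

A *class* is a maximal set of candidates that no sensor line separates. There are at most $(s+1)^2$ classes. We write $\mathrm{tour}(X)$ for the length of a shortest closed path through $X\cup\{0\}$. This function is monotone and subadditive.

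For $s=q^2\ge4$, *the grid* places the sensors at the centres of the $q\times q$ subsquares of side $h=1/q$. It has the covering radius $1/\sqrt{2s}$ used in [BBHD11]. *Random orientations* are independent and uniform. The closed disc with centre $p$ and radius $\rho$ is $B(p,\rho)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3. PRELIMINARIES

### 3.1. Geometric preliminaries

We use the classical bound [Few55] that $n\ge1$ points in a square of side $r$ lie on a closed path of length at most $Cr\sqrt n$.

A *block* is an axis-parallel $\nu\times\nu$ array of grid sensors, with $\nu\ge2$ and a common spacing $g\ge h$. Its *side* is $r=\nu g$. For $t>0$, fix a block $D(t)$ of spacing $h$ that contains every sensor in $B(0,t)$ and lies in $B(0,C(\min\{t,1\}+h))$.

**Lemma 3.1** (Mean number of lines). *Let $S$ be a block with random orientations.*

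1. *Exclude one sensor of $S$ nearest to a point $p$. The mean number of remaining lines that meet $B(p,\rho)$ is at most $C\nu^2\rho/(r+\mathrm{dist}(p,S))$.*
2. *If all of $S$ is within distance $d$ of both $a$ and $b$, then the mean number of lines that meet the segment $[a,b]$ is at least $c\nu^2r\|a-b\|/d^2$.*

*Proof of Lemma 3.1.* We have

$$\mathbb P(\ell_x\text{ meets }B(p,\rho))\le\rho/\|x-p\|.\tag{3.1}$$

This gives (1) when $\mathrm{dist}(p,S)\ge r$. Otherwise the remaining sensors are at distances between $g/2$ and $3r$ from $p$, and at most $C(t/g)^2$ of them are within distance $t$. Summing over dyadic $t$ gives $\sum_x\|x-p\|^{-1}\le Cr/g^2=C\nu^2/r$.

For (2), let $\ell$ be the line through $a$ and $b$. The line $\ell_x$ meets $[a,b]$ with probability

$$\frac{\angle axb}{\pi}\ge\frac{\sin\angle axb}{\pi}\ge\frac{\|a-b\|\,\mathrm{dist}(x,\ell)}{\pi d^2}.$$

Along every row of $S$, or else along every column, the signed distances to $\ell$ form an arithmetic progression with step at least $g/\sqrt2$. Hence $\sum_x\mathrm{dist}(x,\ell)\ge c\nu^3g=c\nu^2r$. $\square$

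### 3.2. Two properties of the value

The first property uses Bird's allocation of the cost of a spanning tree [Bir76].

**Lemma 3.2** (Classes have short trees). *For every class $X$, a minimum spanning tree of $X\cup\{0\}$ has length at most $2V$. Hence $\mathrm{tour}(X)\le4V$.*

*Proof of Lemma 3.2.* Root the tree at $0$. Let $w(p)$ be the length of the edge from $p$ to its parent, and let $W=\sum_{p\in X}w(p)$. For $Y\subseteq X$, replacing the parent edges of $Y$ by a path from $0$ through $Y$ leaves a connected graph. By minimality, every such path has length at least $\sum_{p\in Y}w(p)$.

A policy follows the same route for all treasures in $X$ until it finds the treasure. If this route visits $X$ in the order $p_1,p_2,\dots$, then $T(\pi,p_j)\ge\sum_{i\le j}w(p_i)$. Thus $\sum_pw(p)T(\pi,p)\ge W^2/2$, and hiding with probabilities $w(p)/W$ gives $V\ge W/2$. $\square$

**Lemma 3.3** (Distant sensors). *Let $R\ge2$. After the sensors outside $B(0,RV)$ are removed, the value $V'$ satisfies $V'\le\frac{R+1}{R-1}V$.*

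*Proof of Lemma 3.3.* Play an optimal strategy of the original game until it first selects a removed sensor. At that moment, return to $0$ and start an optimal strategy of the reduced game.

Fix the treasure $p$. A switch implies $T(\pi,p)>RV$, so it has probability at most $1/R$. If it occurs at position $x$ after distance $t$, then $t+\|x\|\le t+\|x-p\|+V\le T(\pi,p)+V$. Therefore $V'\le V+(V+V')/R$. $\square$

## 4. THE SAMPLE-AND-PATCH PROCEDURE

As in [Alt94] and [LY94], we start by sampling policies. Two further steps are needed. The cost of an optimal strategy may have a heavy tail, so we first replace that strategy. We then repair the candidates that the sample serves badly, which avoids a union bound over $\mathcal P$.

In this section, distances are scaled so that $V=1$. The moment estimate in the next proof is the classical energy inequality for increasing processes [Gar73].

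**Lemma 4.1** (Exponential moments). *For $0<\lambda\le1/4$, some mixed strategy satisfies $\mathbb E[e^{\lambda T(\pi,p)}]\le e^{\lambda+8\lambda^2}$ for all $p\in\mathcal P$.*

*Proof of Lemma 4.1.* Apply the minimax theorem to the matrix $e^{\lambda T(\pi,p)}$. It then suffices to find, for each distribution of a random treasure $\Theta$, one policy that satisfies the bound on average. Take a policy minimizing $\mathbb E[T]$, where $T=T(\pi,\Theta)$. Then $\mathbb E[T]\le1$.

Let $x_j$, $t_j$ and $\mathcal F_j$ be the position, distance covered and information after $j$ visits, all frozen once the treasure is found. Put $Z_j=t_j+\|x_j\|$. This sequence starts at $0$, is nondecreasing, and ends at $Z=T+\|\Theta\|$. Moreover, $Z_{j+1}$ is $\mathcal F_j$-measurable.

The searcher could always return to $0$ and restart, so optimality gives $\mathbb E[T-t_j\mid\mathcal F_j]\le\|x_j\|+1$. Hence $\mathbb E[Z-Z_j\mid\mathcal F_j]\le2$. By telescoping and convexity,

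$$(Z-Z_j)^n\le n\sum_{i\ge j}(Z_{i+1}-Z_i)(Z-Z_i)^{n-1}.$$

Conditioning the $i$th term on $\mathcal F_i$ and using induction on $n$, we get $\mathbb E[(Z-Z_j)^n\mid\mathcal F_j]\le n!\,2^n$. Since $T\le Z$,

$$\mathbb E[e^{\lambda T}]\le1+\lambda+\sum_{n\ge2}(2\lambda)^n\le1+\lambda+8\lambda^2.\qquad\square$$

---

**Algorithm 1: Sample-and-Patch**

**Assumes:** at most $H$ classes. Set $\Lambda=\ln(3kH)/k$, $\lambda=\min\{1/4,\sqrt{\Lambda/8}\}$ and $\epsilon=8\lambda+\Lambda/\lambda$.

- Draw $\pi_1,\dots,\pi_k$ independently from the strategy of Lemma 4.1.
- Call $p$ *late* if $\frac1k\sum_lT(\pi_l,p)>1+\epsilon$.
- In the rooted tree of each class, keep only the parent edges of late candidates. Each resulting component is rooted at $0$ or at a candidate that is not late.
- Define $\pi_l'$ as follows. Walk around the components rooted at $0$, and then follow $\pi_l$. On first visiting the root of any other component, walk around that component and resume.

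**Output:** $\pi_1',\dots,\pi_k'$, played with equal probabilities.

---

**Theorem 4.2** (Performance of Algorithm 1). *Suppose that there are at most $H$ classes. For every $k\ge1$, some $k$ policies, played with equal probabilities, guarantee $(1+6\phi(\ln(3kH)/k))V$. In particular, for arbitrary sensor positions and orientations,*

$$\Gamma_k\le6\,\phi\!\left(\frac{\ln(3k(s+1)^2)}{k}\right).$$

*Proof of Theorem 4.2.* By Lemma 4.1 and Markov's inequality, a candidate is late with probability at most $e^{k(8\lambda^2-\lambda\epsilon)}=1/(3kH)$. By Lemma 3.2, the trees have total length at most $2H$. For some sample, therefore, the retained edges have total length at most $2/(3k)$. The added walks then cost at most $4/(3k)$.

Let the treasure $p$ belong to a component with root $p'$. If the root is $0$, the initial walks find $p$. Otherwise $p$ and $p'$ lie in the same class. Until it finds $p$ or reaches $p'$, the policy $\pi_l$ receives exactly the answers it would receive with the treasure at $p'$. Hence

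$$T(\pi_l',p)\le T(\pi_l,p')+4/(3k).$$

Since $p'$ is not late, the average over $l$ is at most $1+\epsilon+4/(3k)$. Finally, $\epsilon\le6\sqrt\Lambda+4\Lambda$ and $4/(3k)\le2\Lambda$. $\square$

*Remark* 4.3. The bound in terms of $H$ uses only the triangle inequality. It therefore holds in every metric space, with arbitrary deterministic tests in place of half-planes.

## 5. A MATCHING LOWER BOUND

We arrange sensors in $N$ concentric rows and $N^2$ radial columns, where $N$ is a sufficiently large integer. Each hiding place is detected in a single column, by about half of the rows. Circling along random rows detects it quickly, whereas any few fixed routes are slow for some set of rows. Write $[N]=\{1,\dots,N\}$.

### 5.1. The sets of rows

**Lemma 5.1.** *There are sets $G_g\subseteq[N]$, for $g\in[N^9]$, each of size at least $(\frac12-N^{-1/4})N$, with the following property. Let $k\le\sqrt N$, let $z$ be a probability vector on $[k]$, and let $\tau_1,\dots,\tau_k$ be bijections from $[N]\times[N^2]$ to $\{N^{-2},2N^{-2},\dots,N\}$. Put*

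$$F_j(G)=\sum_{l=1}^kz_l\min_{i\in G}\tau_l(i,j).$$

*Then, for some column $j$, at least $N^3$ indices $g$ satisfy $F_j(G_g)\ge\frac32+c\,\phi((\ln N)/k)$.*

*Proof of Lemma 5.1.* Set $\min\emptyset=N$ and $\xi=(\ln N)/k$. Let $t_l(j,b)$ be the $b$th smallest value of $\tau_l$ in column $j$, and let $\bar t_l(b)$ be its average over $j$. The values of $\tau_l$ are distinct positive multiples of $N^{-2}$, so

$$\bar t_l(1)+\dots+\bar t_l(b)\ge b^2/2.\tag{5.1}$$

Let $G$ be a uniformly random subset of $[N]$. We first show that some column $j$ satisfies

$$\mathbb P\big(F_j(G)\ge\tfrac32+2c_0\phi(\xi)\big)\ge N^{-5},\tag{5.2}$$

where $c_0>0$ is absolute.

Suppose that $\xi>10$, and put $b=\lfloor\xi\rfloor$. By (5.1), $\bar t_l(b)\ge b/2$, so some $j$ has $\sum_lz_lt_l(j,b)\ge b/2$. With probability at least $2^{-kb}\ge1/N$, the set $G$ misses the first $b$ rows of every $\tau_l$ in this column. In that case $F_j(G)\ge b/2\ge\frac32+0.3\xi$.

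Suppose instead that $\xi\le10$, and put $\theta=\sqrt\xi/20<1/6$. Under a new law $\mathbb P_j$, include rows independently. A row has probability $\frac12-\theta$ if it comes first in column $j$ for some $\tau_l$, and probability $\frac12$ otherwise. For a given $l$, removing the bias from all but its own first row can only lower the mean of the minimum. Thus

$$\mathbb E_j\Big[\min_{i\in G}\tau_l(i,j)\Big]\ge\sum_{b=1}^N\omega_bt_l(j,b),\qquad \omega_1=\tfrac12-\theta,\quad \omega_b=(\tfrac12+\theta)2^{1-b}\ \ (b\ge2).$$

The $\omega_b$ are nonincreasing. By (5.1) and summation by parts, the average over $j$ of the right side is at least

$$\sum_{b=1}^N\omega_b(b-\tfrac12)=\tfrac32+2\theta-O(N2^{-N}).$$

Hence some $j$ has $\mathbb E_j[F_j]\ge\frac32+\frac32\theta$. Since $F_j\le N$, the event $A=\{F_j\ge\frac32+\theta\}$ has $\mathbb P_j(A)\ge\theta/(2N)\ge N^{-2}$. At most $k$ rows are biased, so the Cauchy–Schwarz inequality gives

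$$\mathbb P_j(A)^2\le(1+4\theta^2)^k\,\mathbb P(A)\le N\,\mathbb P(A).$$

This proves (5.2).

Now round the $kN$ numbers $z_l\tau_l(i,j)$ of the chosen column down to multiples of $N^{-2}$. On nonempty sets, this lowers $F_j$ by at most $1/N\le c_0\phi(\xi)$. The nonempty sets on which the rounded function is at least $\frac32+c_0\phi(\xi)$ therefore form an event of probability at least $N^{-5}/2$. Over all choices of $k$, $z$ and the $\tau_l$, there are at most $\sqrt N(N^3+1)^{N^{3/2}}\le e^{N^2}$ such events.

Draw the $G_g$ independently and uniformly. By Chernoff's bound, a given event contains fewer than $N^3$ of them with probability at most $e^{-N^4/16}$. By Hoeffding's bound, some $G_g$ is too small with probability at most $N^9e^{-2\sqrt N}$. A union bound completes the proof. $\square$

### 5.2. Realization by half-planes

Put $\kappa=N^{-27}$ and $e(\alpha)=(\cos\alpha,\sin\alpha)$, and define

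$$r_i=\frac1{2\pi}+\frac i{N^2},\qquad\alpha_{jg}=\frac{2\pi j}{N^2}+\frac g{N^{13}},\qquad n_{jg}=e(\alpha_{jg}+\pi/2).$$

A *type* is a triple $(i,j,g)$ with $j\in[N^2]$, $g\in[N^9]$ and $i\in G_g$. There are at most $N^{12}$ types. Their *windows* $B(r_ie(\alpha_{jg}),\kappa^2)$ are disjoint subsets of $\mathcal E$.

Consider a disc $B(\zeta,\rho)$ with $\|\zeta\|,\rho\le\kappa^2$. Relative to this disc, a sensor *has type* $(i,j,g)$ if it lies in the corresponding window and its line is $\{y:n\cdot(y-\zeta)=t\rho\}$, where

$$\|n\|=1,\qquad\|n-n_{jg}\|\le\kappa,\qquad1-5\kappa\le t\le1-4\kappa.$$

From any point of the window, one tangent to $B(\zeta,t\rho)$ has normal $n_{jg}+O(\kappa^2)$. Every sensor in the window therefore has this type for an interval of orientations of length at least $\kappa\rho$.

We call the disc a *trap* if every type occurs and every sensor whose line meets the disc has a type.

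**Proposition 5.2.** *A trap $B(\zeta,\rho)$ contains a set of at most $(N/\rho)^C$ candidates for which $\Gamma_k\ge c\,\phi((\ln N)/k)$ for all $k\le\sqrt N$.*

*Proof of Proposition 5.2.* Put $a=\lceil1/(N\rho\kappa)\rceil$ and $\sigma=\rho\kappa/a$, so that $1/N\le a^2\sigma\le2/N$. *Cluster* $(j,g)$ is an $a\times a$ array of candidates with spacing $\sigma$, centred at $\zeta+(1-\kappa)\rho n_{jg}$. Each cluster lies in the disc and can be searched at cost $O(1/N)$. Distinct candidates are at least $\sigma$ apart.

For a sensor of type $(i,j,g)$ and a point $y$ of cluster $(j',g')$, the number $n\cdot(y-\zeta)/\rho$ is within $2\kappa$ of $(1-\kappa)\,n_{jg}\cdot n_{j'g'}$. It is at least $1-3\kappa$ if $(j',g')=(j,g)$. Otherwise it is at most $1-N^{-26}/3+2\kappa<1-5\kappa$. So this sensor answers exactly the question "is the treasure in cluster $(j,g)$?" Sensors without a type give no information.

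*Upper bound on $V$.* The searcher moves out to radius $1/(2\pi)$ in a uniformly random direction and then performs laps. For each lap she draws a fresh uniform row $i$ and walks around the circle of radius $r_i$, making a detour to one sensor of each type in that row. At the first positive answer she goes to the indicated cluster and searches it.

The mean number of unsuccessful laps is at most $1+O(N^{-1/4})$, and each costs $1+O(1/N)$. The successful lap has mean cost $\frac12+O(1/N)$. Adding the outward and return trips gives

$$V\le\tfrac1\pi+\tfrac32+O(N^{-1/4}).\tag{5.3}$$

*Lower bound on $V_k$.* Consider policies $\pi_l$ with weights $z_l$. The *null route* of $\pi_l$ is the route it follows while all typed sensors answer no and all inspected candidates are empty. It ends when no candidate remains consistent with the answers.

Let *station* $(i,j)$ consist of the sensors of types $(i,j,\cdot)$. They lie within $N^{-4}$ of $r_ie(2\pi j/N^2)$, so sensors of different stations are at least $N^{-2}-3N^{-4}$ apart. Rank the stations by their first visit on the null route, with unvisited stations last. Let $\tau_l(i,j)$ be the rank divided by $N^2$. On reaching station $(i,j)$, the route has covered at least $\frac1{2\pi}+\tau_l(i,j)-O(1/N)$.

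Lemma 5.1 supplies a column $j$ and $N^3$ clusters in it. Within their first $2N$ units of length, the $k$ null routes visit at most $k(2N/\sigma+1)<N^3a^2$ candidates. One of these clusters, say $(j,g)$, therefore contains a candidate $p$ that none of those initial portions visits.

Hide the treasure at $p$. Policy $\pi_l$ follows its null route until it reaches either $p$ or a sensor of a type $(\cdot,j,g)$. In the first case its cost exceeds $2N$. In the second it must still return to the disc. In both cases,

$$T(\pi_l,p)\ge\tfrac1\pi+\min_{i\in G_g}\tau_l(i,j)-O(1/N).$$

Consequently $V_k\ge\frac1\pi+\frac32+c\,\phi((\ln N)/k)-O(1/N)$. Since $\phi((\ln N)/k)\ge N^{-1/4}\sqrt{\ln N}$, comparison with (5.3) proves the claim. $\square$

**Theorem 5.3** (Worst-case orientations). *For every sufficiently large grid, there are orientations and at most $s^C$ candidates such that $\Gamma_k\ge c\,\phi((\ln s)/k)$ for all $k\le s^{1/500}$.*

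*Proof of Theorem 5.3.* Take $N=\lfloor s^{1/200}\rfloor$ and $\rho=1/s$. Let $\zeta$ be a subsquare corner nearest to $0$. Since $h=o(\kappa^2)$, every window contains a sensor, while $B(\zeta,\rho)$ contains none. Give one sensor in each window the corresponding type, and orient all the others so that their lines miss the disc. The disc is then a trap, and Proposition 5.2 applies. $\square$

In this range of $k$, Theorems 4.2 and 5.3 agree up to a constant factor.

## 6. RANDOM ORIENTATIONS

Random orientations still produce traps, but much smaller ones. They also allow the searcher to make all but a few sensors irrelevant while barely leaving the origin. In this section $s$ is large and $L=\ln s$. A *cell* of a block is a connected component of the plane after the lines of the block are removed.

**Lemma 6.1** (Uniform regularity). *With probability at least $1-1/s$, the following hold for every block $S$ and every $p\in\mathcal E$, where $d=r+\mathrm{dist}(p,S)$.*

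1. *For every $\rho>0$, at most $C_1(\nu^2\rho/d+L)$ lines of $S$ meet $B(p,\rho)$.*
2. *If $\rho_S(p):=C_2d^2L/(\nu^2r)\le d$, then a cell of $S$ that contains $p$ lies in $B(p,\rho_S(p))$.*

*Proof of Lemma 6.1.* There are at most $s^2$ blocks. We use the net $s^{-2}\mathbb Z^2\cap B(0,6)$, which has polynomial size. Moving $p$ by at most $s^{-2}$ changes $d$ by a factor of at most two, and $\nu^2s^{-2}/d\le1$.

Lemma 3.1(1), Chernoff's bound and a union bound give (1) for all discs with centre in the net and radius $2^is^{-2}\le16$, $i\ge0$. Rounding extends this to all $p$ and all $\rho\le d$. For $\rho>d$ the claim is trivial.

For (2), let $\|b-p\|=\rho_S(p)\le d$, and let $p',b'$ be net points nearest to $p,b$. Since $\rho_S(p)\ge C_2L/s$, we have $\|p'-b'\|\ge\rho_S(p)/2$. By Lemma 3.1(2), the mean number of lines of $S$ meeting $[p',b']$ is at least $cC_2L$. For large $C_2$, Chernoff's bound shows that every block and net segment with such a mean attain at least half of it, except with total probability $s^{-2}$.

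A line that meets $[p',b']$ but not $[p,b]$ must meet $[p,p']$ or $[b,b']$. By the bound for net discs, there are at most $CL$ such lines, with $C$ independent of $C_2$. For large $C_2$, some line therefore meets $[p,b]$. Since cells are convex, (2) follows. $\square$

The next procedure works from coarse to fine, like the point-location structures of [Cla87].

---

**Algorithm 2: Locate-from-the-Origin**

**Assumes:** a block $S_j$ of $2^j\times2^j$ adjacent sensors, as central as possible. For $i<j$, the block $S_i$ consists of every $2^{j-i}$th row and column of $S_j$. Set $\mathcal R_0=\mathbb R^2$.

**For** $i=1,\dots,j$:

- Along a shortest closed path from $0$, visit the sensors of $S_i$ whose lines meet $\mathcal R_{i-1}$.
- Determine the cell $\mathcal R_i$ of $S_i$ that contains the treasure. The answers of the other sensors of $S_i$ are already known.

**end for**

---

**Theorem 6.2** (Random orientations, arbitrary candidates). *On the grid with random orientations, both of the following hold with probability $1-O(s^{-1/10})$.*

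1. *For every candidate set and every $k\ge1$, $\ \Gamma_k\le C\phi(\ln(k\ln s)/k)$.*
2. *For some set of at most $s^C$ candidates, $\Gamma_k\ge c\,\phi((\ln\ln s)/k)$ for all $k\le(\ln s)^{1/30}$.*

*Proof of Theorem 6.2.* We begin with (1), and assume the conclusions of Lemma 6.1. Put $u=\min\{V,1\}$, $K=k^2L^3$ and $D=D((k+1)V)$. By Lemma 3.3, the game that uses only $D$ has value at most $(1+2/k)V$. If $u/K<2h$, then $|D|\le C(kK)^2$, and Theorem 4.2 applied to that game gives the claim.

Otherwise, choose $j\ge1$ with $r=2^jh\in(u/(2K),u/K]$ and run Algorithm 2. All the blocks $S_i$ have side $r$. For a treasure $p$, the numbers $d_i=r+\mathrm{dist}(p,S_i)$ are within constant factors of $r+\|p\|\le2u$.

We claim that each round visits at most $CKL$ sensors. The first round visits four. For $i\ge2$, if $\rho_{S_{i-1}}(p)\le d_{i-1}$, the two parts of Lemma 6.1 bound the number by

$$C\big(4^i\rho_{S_{i-1}}(p)/d_i+L\big)\le CuL/r\le CKL.$$

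If $\rho_{S_{i-1}}(p)>d_{i-1}$, then already $|S_i|=4^i\le CuL/r$. There are at most $L$ rounds, so the total distance is at most

$$CLr\sqrt{KL}\le Cu/k.$$

Next we count the lines of $D$ that meet $\mathcal R_j$. The side of $D$ is at most $Cku$. If $\rho_{S_j}(p)\le d_j$, Lemma 6.1 bounds their number by

$$C\big(ku\,\rho_{S_j}(p)/h^2+L\big)\le CkK^3L.$$

Otherwise $(r/h)^2\le CKL$, and so $|D|\le Ck^2K^3L$. In either case, $D$ splits the candidates in $\mathcal R_j$ into at most $(kL)^C$ classes.

For each possible final cell, apply Theorem 4.2 to its candidates and the sensors $D$. Let the $l$th overall policy run Algorithm 2 and then the $l$th policy for the cell obtained. The weights equal $1/k$ in every cell, so this defines a single mixture of $k$ policies. It guarantees

$$CV/k+(1+2/k)\big(1+C\phi(\ln(kL)/k)\big)V,$$

which proves (1).

For (2), take $N=\lfloor L^{1/13}\rfloor$, $\rho=1/s$ and $M=\lfloor s^{1/5}\rfloor$. With $\zeta$ as in Theorem 5.3, consider the discs of radius $\rho$ centred at $\zeta+(bs^{-2/5},0)$, for $b\in[M]$. Their centres are within $\kappa^2$ of $0$, on a horizontal line at distance at least $h/2$ from every sensor. Inside $\mathcal E$, a line meeting two of the discs stays within $O(s^{-3/5})<h/2$ of this horizontal line. Hence no sensor line meets two discs.

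If $\ell_x$ meets a disc, give $x$ a *mark* recording that disc and the type of $x$ relative to it, or the absence of a type. Let $p_x$ be the probability that $x$ is marked. By (3.1), $p_x\le2Ms^{-1/2}$. By Lemma 3.1(1), each disc receives at most $C$ marks on average. Each window contains at least $c\kappa^4s$ sensors, so each disc receives on average at least $c\kappa^5$ marks of each type.

Following [LeC60], replace the Bernoulli number of marks of each sensor by a Poisson number with the same mean, the marks being drawn independently from the same conditional law. The two models can be coupled to agree except with probability

$$\sum_xp_x^2\le CM^2s^{-1/2}=O(s^{-1/10}).$$

In the Poisson model, the counts of different marks are independent. Each disc, independently of the others, receives every type and no untyped mark with probability at least $e^{-C}(c\kappa^5)^{N^{12}}=s^{-o(1)}$. So some disc is a trap with probability $1-O(s^{-1/10})$, and Proposition 5.2 gives (2). $\square$

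## 7. CANDIDATES INDEPENDENT OF THE ORIENTATIONS

Traps are rare, and the candidates above were placed in one after it had appeared. We now show that candidates fixed in advance produce a large gap only with small probability. The reason is that, if many small regions are expensive to search, the lines are likely to leave one of them almost uncut. That region is then expensive for a randomized searcher as well.

Fix a set $\mathcal P$ that avoids the sensor positions, and numbers $0<\delta<1/2$ and $v$ such that

$$\mathbb P(V\le v)\ge\delta.\tag{7.1}$$

Put $u=\min\{v,1\}$, $\chi=u/h$, $\mu=u/h^2$ and $D=D(2v)$. Then $\mathcal P\subset B(0,u)$. By Lemmas 3.2 and 3.3,

$$V\le v\quad\Longrightarrow\quad\mathrm{tour}(X)\le12v\ \text{ for every class }X\text{ defined by }D.\tag{7.2}$$

Subdivide $[-2u,2u)^2$ dyadically into half-open squares. Call a square $Q$ *heavy* if $\mathrm{tour}(Q\cap\mathcal P)>24v$. This notion does not depend on the orientations.

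**Lemma 7.1** (Few heavy squares). *Assume (7.1) and $\chi\ge2$. There are $y_0,A>0$, depending only on $\delta$, such that at most $e^{A\mu a}$ squares of side $a$ are heavy, and none is heavy if $\mu a<y_0$.*

*Proof of Lemma 7.1.* Put $y=\mu a$. For a square $Q$ of side $a$ and centre $c_Q$, exempt one sensor of $D$ nearest to $c_Q$. Any other sensor of $D$ *hits* $Q$ if its line meets $B(c_Q,a)$. Call $Q$ *quiet* if no sensor hits it. A quiet square meets at most two classes defined by $D$. So (7.1) and (7.2) give

$$\mathbb P(\text{no heavy square is quiet})\ge\delta.\tag{7.3}$$

Let $p_x(Q)$ be the probability that $x$ hits $Q$. By Lemma 3.1(1), $\sum_xp_x(Q)\le C_3y$. In view of (7.3), no square is heavy when $y<y_0:=\delta/C_3$.

Now let $y\ge y_0$ and $J=e^{Ay/4}$, and suppose that more than $J^4$ squares of side $a$ are heavy. There are $(4\chi^2/y)^2$ squares of that side, so $\chi\ge J\sqrt{y_0}/2$. By taking $A$ large, we can therefore make

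$$e^{2C_3y}/J^2,\qquad y/J,\qquad y(\ln\chi)/\chi$$

as small as we wish, uniformly in $y\ge y_0$. In particular, we may assume $a/h=y/\chi\le1/4$. Then (3.1) gives $p_x(Q)\le1/2$, and each square is quiet with probability at least $e^{-2C_3y}$.

Select greedily a family $\mathcal Q$ of at least $cJ^2$ heavy squares whose centres are at least $Ja$ apart. For distinct $Q,Q'\in\mathcal Q$, let $b_x$ be the probability that $x$ hits both. If $b_x>0$, then $x$ is within $C(a+\|x-c_Q\|/J)$ of the line through the two centres. For $t\ge h/2$, at most $C(t/h)(1+t/(Jh))$ such sensors satisfy $t\le\|x-c_Q\|<2t$, and each has $b_x\le a/t$. Summing over dyadic $t\le Cu$ gives

$$\sum_xb_x\le\beta:=Cy\big((\ln\chi)/\chi+1/J\big).$$

By independence of the orientations,

$$\frac{\mathbb P(Q,Q'\text{ quiet})}{\mathbb P(Q\text{ quiet})\,\mathbb P(Q'\text{ quiet})}=\prod_x\frac{1-p_x(Q)-p_x(Q')+b_x}{(1-p_x(Q))(1-p_x(Q'))}\le e^{4\beta}.$$

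The average over $\mathcal Q$ of $\mathbf 1\{Q\text{ quiet}\}/\mathbb P(Q\text{ quiet})$ thus has mean $1$ and variance at most $e^{2C_3y}/|\mathcal Q|+e^{4\beta}-1$. For large $A$ this variance is less than $\delta$, and Chebyshev's inequality contradicts (7.3). $\square$

**Lemma 7.2** (Halving a diameter). *Let $p\in\mathcal E$, $0<a\le r\le2$ and $r\ge4h$. With probability at least $1-Ce^{-car/h^2}$, there are at most $C$ sensors in $B(p,Cr)$ whose lines cut $B(p,2a)$ into pieces of diameter at most $a/2$.*

*Proof of Lemma 7.2.* Take a block of spacing $h$ with $\nu=\lfloor r/(2h)\rfloor$ that contains a sensor nearest to $p$. Cover $B(p,2a)$ by $O(\eta^{-2})$ discs of radius $\eta a$ centred in it, where $\eta\le1/8$.

Consider two of these discs whose centres are at least $a/4$ apart. By Lemma 3.1, on average at least $car/h^2$ lines meet the segment between the centres, and at most $2+C\eta ar/h^2$ meet one of the discs. For a small absolute $\eta$, the mean number of lines separating the discs is therefore at least $car/h^2-2$. By independence, there is no such line with probability at most $e^{2-car/h^2}$. One separating line for each such pair of discs gives the required cut. $\square$

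A *leaf* is a maximal dyadic square that is not heavy and contains a candidate. Under the hypotheses of Lemma 7.1, the leaves partition $\mathcal P$. Fix a candidate $p_Q$ in each leaf $Q$, and put $r(a,b)=\max\{a,u\sqrt{b/a}\}$. Like the Divide-and-Search heuristic of [BBHD11], the following policy shrinks the set of possible locations and then searches it exhaustively.

---

**Algorithm 3: Halve-and-Search**

**Assumes:** a parameter $K\ge2$. Set $X=\mathcal P$ and $a=2u$.

**Repeat:**

- Let $Q$ be a smallest leaf that meets $X$, and let $b$ be its side.
- If $a\le Kb$, return to $0$, follow a shortest tour of $X$, and stop.
- Visit the sensors given by Lemma 7.2 for $p_Q$, $a$ and $r(a,b)$.
- Remove from $X$ the candidates inconsistent with the answers, and halve $a$.

---

**Theorem 7.3** (Independent candidates). *For every $\delta>0$ there is a constant $C_\delta$ with the following property. On any grid with random orientations, and for any candidate set that is independent of the orientations and avoids the sensor positions,*

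$$\mathbb P(V_1\le C_\delta V)\ge1-\delta.$$

*Proof of Theorem 7.3.* Assume $\delta<1/2$, condition on $\mathcal P$, and let $v$ be the least number satisfying (7.1). Then $\mathbb P(V<v)\le\delta$. It suffices to prove $\mathbb P(V_1\le C_\delta v)\ge1-\delta$, and then to replace $\delta$ by $\delta/2$. Let $K$ be large in terms of $\delta$.

If $\chi\le K$, then $D$ defines at most $CK^4$ classes. Applying (7.2) to one outcome with $V\le v$ gives $\mathrm{tour}(\mathcal P)\le CK^4v$, which bounds $V_1$ for all outcomes. Likewise, if the initial square is not heavy, then $V_1\le24v$. Assume that neither case occurs.

Every leaf now has a heavy parent. By Lemma 7.1, a leaf of side $b$ has $\mu b\ge y_0/2$, and there are at most $4e^{2A\mu b}$ leaves of that side. For each leaf and each $a=2^ib$ with $Kb<a\le2u$, apply Lemma 7.2 with $r=r(a,b)$. Its hypotheses hold for large $K$, because $r\le2$ and

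$$r^3\ge u^2b\ge y_0\chi h^3/2\ge(4h)^3.$$

Also $ar/h^2\ge\mu b\,2^{i/2}$. The probability that any of these applications fails is thus at most

$$C\sum_be^{2A\mu b}\sum_{2^i>K}e^{-c\mu b\,2^{i/2}}.$$

The numbers $\mu b$ belong to a geometric progression of ratio $2$ and are at least $y_0/2$. Hence the sum is at most $\delta$ once $K$ is large in terms of $\delta$.

Suppose that no application fails, and run Algorithm 3. In each sensing step, $X$ meets $Q$ and $a>Kb$, so $X\subset B(p_Q,2a)$. The invariant $\mathrm{diam}(X)\le a$ is therefore preserved, and the sensors visited are within $Cr(a,b)$ of the treasure.

As $X$ shrinks, $b$ can only increase, so the algorithm stops. If $a_*$ is the value of $a$ in the last sensing step, then $b\le a_*$ in every sensing step. The distance covered before the final tour is consequently at most

$$Cu+C\sum_{a\ge a_*}\big(a+u\sqrt{a_*/a}\big)\le Cu,$$

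where the sum runs over the values taken by $a$.

At the end, every leaf meeting $X$ has side at least $a/K$, and $\mathrm{diam}(X)\le a$. So $X$ meets at most $CK^2$ leaves, none of them heavy. The final tour has length at most $CK^2v$. $\square$

## 8. CONCLUSIONS AND FUTURE DIRECTIONS

For sensors on a grid, the value of randomization depends on how the candidates relate to the sensor lines. With random orientations independent of the candidates, as in [BBHD11], the gain is bounded in probability. It can reach order $\log\log s$ when the candidates are chosen afterwards, and order $\log s$ when the orientations are chosen as well. Both orders are tight. In every case, the number of policies needed for a given relative accuracy has a bound independent of the number of candidates.

Our lower bounds cover only the stated ranges of $k$. In particular, we do not know whether the rate $O(\sqrt{\log k/k})$ given by Theorem 4.2 without sensors can be improved in the plane. It also remains open whether, in the setting of Section 7, a number of policies depending only on $\epsilon$ and $\delta$ achieves $(1+\epsilon)V$ with probability $1-\delta$.

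## REFERENCES

[AG03] Alpern, S. and Gal, S. (2003). *The Theory of Search Games and Rendezvous*. Kluwer.

[Alt94] Althöfer, I. (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199, 339–355.

[AGM26] Arunachalam, S., Gilani, A.S., and Mande, N.S. (2026). Optimal quantum-classical separations for exact learning. arXiv:2609.38073.

[Bir76] Bird, C.G. (1976). On cost allocation for a spanning tree: A game theoretic approach. *Networks*, 6, 335–350.

[BBHD11] Borri, A., Bopardikar, S.D., Hespanha, J.P., and Di Benedetto, M.D. (2011). Hide-and-seek with directional sensing. arXiv:1104.1268.

[BDPP20] Bouchard, S., Dieudonné, Y., Pelc, A., and Petit, F. (2020). Deterministic treasure hunt in the plane with angular hints. arXiv:2005.00875.

[Cla87] Clarkson, K.L. (1987). New applications of random sampling in computational geometry. *Discrete & Computational Geometry*, 2, 195–222.

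[Few55] Few, L. (1955). The shortest path and the shortest road through $n$ points. *Mathematika*, 2, 141–144.

[Gar73] Garsia, A.M. (1973). *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin.

[GNR17] Gupta, A., Nagarajan, V., and Ravi, R. (2017). Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research*, 42(3). arXiv:1003.0722.

[HLP19] Hellerstein, L., Lidbetter, T., and Pirutinsky, D. (2019). Solving zero-sum games using best-response oracles with applications to search games. *Operations Research*, 67(3). arXiv:1704.02657.

[KY15] Klein, P. and Young, N.E. (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4), 1154–1172.

[Kri26] Krizanc, D. (2026). A time-randomness trade-off for search on a line. arXiv:2612.17040.

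[LeC60] Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10, 1181–1197.

[LY94] Lipton, R.J. and Young, N.E. (1994). Simple strategies for large zero-sum games with applications to complexity theory. In *ACM Symposium on Theory of Computing*, 734–740.
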